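# ON PSEUDO-DIFFERENTIABILITY AND THE GEOMETRY OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that the geometry of the space limits any improvement of Cominetti's chain rule and duality formula for second order pseudo-derivatives. On a Banach space which is not superreflexive, or which contains $\ell_p(\ell_q)$ with $1\le p<2<q$, both formulas fail at a dense set of points for every continuous convex function that is midpoint locally uniformly rotund. Among the spaces $\ell_{p_1}(\ell_{p_2}(\cdots\ell_{p_m}))$ with exponents in $(1,\infty)$, we determine exactly which carry such a function for which the formulas hold everywhere.

2020 *Mathematics Subject Classification.* Primary 49J52, 46B20; Secondary 46B03, 46G05.

*Key words and phrases.* Pseudo-differentiability, second order epi-derivatives, Mosco convergence, chain rule, superreflexivity, cotype.

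## 1. INTRODUCTION

Second order pseudo-derivatives, now usually called epi-derivatives, owe much of their usefulness to a chain rule. Rockafellar [21] proved it in finite dimensions for $g\circ F$, with $F$ of class $C^2$ and $g$ convex and piecewise linear-quadratic. Cominetti [7] extended it to reflexive Banach spaces and to more general convex $g$, together with a duality formula for parabolic derivatives. His main hypothesis, called (H), is that the pseudo-derivatives of $g$ are finite in the critical directions and can be computed along rays.

Much work has since been done without (H). We mention the formulas and estimates of Ioffe [12] and Levy [16], the second order regularity of Bonnans, Cominetti and Shapiro [3], and the finite dimensional chain rules under parabolic regularity of Mohammadi, Mordukhovich and Sarabi [19, 20]. The infinite dimensional convex theory was developed by Do [10] and by Borwein and Noll [4]. It is natural to hope that a suitable substitute for (H) would give a calculus on every reflexive space, covering at least the square of a well chosen locally uniformly rotund norm.

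We prove that there is no such substitute. Suppose that $X$ is not superreflexive, or contains $\ell_p(\ell_q)$ with $1\le p<2<q$. Let $g$ be *any* continuous convex function on an open convex subset of $X$ which is midpoint locally uniformly rotund (MLUR). Then the chain rule and the duality formula both fail at a dense set of points, the former already for affine maps of one real variable (Theorem 4.1). Since it is the conclusions that fail, no change of hypothesis can restore them.

The obstruction is exact for the spaces $\ell_{p_1}(\ell_{p_2}(\cdots\ell_{p_m}))$, $1<p_i<\infty$. Their squared norms are always twice pseudo-differentiable everywhere. However, an MLUR function obeying the two formulas everywhere exists if and only if there are no indices $i<j$ with $p_i<2<p_j$ (Theorem 5.1). Thus for $p<2<q$ there is one on $\ell_q(\ell_p)$ and none on $\ell_p(\ell_q)$, although these spaces have the same type and cotype, and the same power types of smoothness and convexity.

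The closest earlier results that we know belong to renorming theory. Under suitable rotundity or Radon–Nikodým assumptions, second order smoothness forces superreflexivity; see Fabian, Whitfield and Zizler [11], and also [4, 18] and [9, Chapter V]. Recently Wang [22] characterized martingale type 2 by the density of the Lipschitz smooth points of all continuous convex functions. These results concern quotients which are bounded in every direction. We assume no such bound, and pseudo-derivatives may take the value $+\infty$. The answer is accordingly different: $\ell_p$ with $1<p<2$ falls on the positive side, and $\ell_p(\ell_q)$ is excluded for a reason unrelated to its modulus of smoothness.

## 2. SOME DEFINITIONS AND KNOWN RESULTS

Throughout, $X$ is a real Banach space, $\Omega\subset X$ is nonempty, open and convex, and $g:\Omega\to\mathbb R$ is convex and continuous. We extend $g$ by $+\infty$ outside $\Omega$. Weak convergence is written $\rightharpoonup$, and $B(x,r)$ is a closed ball.

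A family $(\varphi_t)_{t>0}$ *$M$-converges* to $\varphi$ if, for every $t_n\downarrow0$ and every $v$,

$$\liminf\varphi_{t_n}(v_n)\ge\varphi(v)\ \text{ for all }v_n\rightharpoonup v,\qquad \varphi_{t_n}(v_n)\to\varphi(v)\ \text{ for some }v_n\to v.\tag{1}$$

The *upper epilimit* of the family is the lower semicontinuous function

$$v\mapsto\lim_{r\downarrow0}\ \limsup_{t\downarrow0}\ \inf_{B(v,r)}\varphi_t .$$

Given the first condition in (1), the second holds if and only if the upper epilimit is at most $\varphi$ (see [2]).

For $x\in\Omega$ and $v^*\in\partial g(x)$ put

$$\Delta_t^{v^*}(v)=\frac{g(x+tv)-g(x)-t\langle v^*,v\rangle}{t^2/2},\qquad D_t^v(w)=\frac{g(x+tv+\frac12t^2w)-g(x)-tg'(x;v)}{t^2/2}.$$

Their $M$-limits, when they exist, are the *second order pseudo-derivative* $g''_{x,v^*}$ and the *parabolic pseudo-derivative* $d^2g(x;v,\cdot)$. We write $g''_x$ if $\partial g(x)$ is a singleton. The same definitions apply to $g\circ F$.

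Let $\partial g(x)_v=\{v^*\in\partial g(x):\langle v^*,v\rangle=g'(x;v)\}$. Call $F:Y\to X$ *admissible* at $y$ if $Y$ is reflexive, $F$ is $C^2$, $F(y)=x$, and $h\mapsto D^2F(y)hh$ is continuous for the weak topologies. Since $g$ is continuous, no constraint qualification is needed, and [7, Theorems 3.7 and 4.4] read as follows.

**Theorem 2.1** (Cominetti). *Let $X$ be reflexive. Suppose that for all $v\in X$ and $v^*\in\partial g(x)_v$ the function $g''_{x,v^*}$ exists and*

$$g''_{x,v^*}(v)=\lim_{t\downarrow0}\Delta_t^{v^*}(v)<\infty.\tag{H}$$

*Then*

$$d^2g(x;v,w)=\sup_{v^*\in\partial g(x)_v}\ g''_{x,v^*}(v)+\langle v^*,w\rangle.\tag{2}$$

*Moreover, if $F$ is admissible and $\Lambda(h^*)=\{v^*\in\partial g(x):DF(y)^*v^*=h^*\}$ is nonempty, then*

$$(g\circ F)''_{y,h^*}(h)=\max_{v^*\in\Lambda(h^*)}\ g''_{x,v^*}(DF(y)h)+\langle v^*,D^2F(y)hh\rangle\tag{3}$$

*when $\langle h^*,h\rangle=g'(x;DF(y)h)$, the value being $+\infty$ otherwise.*

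When we say that (2) or (3) *holds*, we include the existence of the derivatives which occur in it.

Our arguments use the symmetric differences

$$S_x(v)=g(x+v)+g(x-v)-2g(x),$$

$$Q_x(v)=\limsup_{t\downarrow0}\frac{S_x(tv)}{t^2},\qquad\delta_x(r)=\inf_{\|v\|=r}S_x(v).$$

The functions $S_x$ and $Q_x$ are convex, even and nonnegative, and $Q_x$ is homogeneous of degree two. Hence $\sqrt{Q_x}$ is subadditive, and $S_x(v)\ge\delta_x(r)$ for $\|v\|\ge r$. If $g$ is 1-Lipschitz on $X$, then $S_x(v)$ and $\delta_x(r)$ are 4-Lipschitz in $x$, and $S_x(v)$ is 2-Lipschitz in $v$.

We call $g$ *MLUR* if $\delta_x(r)>0$ for all $x\in\Omega$ and $r>0$, and *uniformly convex* if $\inf_{x\in\Omega}\delta_x(r)>0$ for all $r>0$. The square of a locally uniformly rotund norm is MLUR, and every reflexive space has such an equivalent norm [9]. The square of a uniformly convex norm is uniformly convex on every ball.

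Call a finite sequence $e_1,\dots,e_n$ in $B(0,1)$ *separated* if, for each $k<n$, the convex hulls of $\{e_1,\dots,e_k\}$ and $\{e_{k+1},\dots,e_n\}$ are at distance at least $1/2$. This property passes to subsequences and to averages over consecutive blocks.

**Theorem 2.2** (James [14]). *A Banach space which is not superreflexive contains separated sequences of every finite length.*

Cotype may equivalently be defined with signs or with independent standard normal variables $\gamma_j$ [15, Chapter 9]. Thus, if $Z$ does not have cotype 2, then for every $\kappa>0$ there are nonzero $z_1,\dots,z_M\in Z$ with

$$\sum_j\|z_j\|^2=1,\qquad\mathbb E\Big\|\sum_j\gamma_jz_j\Big\|^2\le\kappa^2.\tag{4}$$

In $\ell_q$, $q>2$, one can take $M^{-1/2}$ times the first $M$ unit vectors, with $M$ large.

We shall also use Alexandrov's theorem [1]: a finite convex function on a finite dimensional space has a second order Taylor expansion almost everywhere. Finally, a Borel subset of a separable Banach space is *Haar null* if some Borel probability measure vanishes on all its translates. Countable unions of such sets are Haar null [6].

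## 3. EXCEPTIONAL POINTS

We first isolate a property which rules out both formulas and does not presuppose the existence of any derivative.

**Definition 3.1.** A point $x\in\Omega$ is *exceptional* for $g$ if there are vectors $v_n\to v$ with $\sup_nQ_x(v_n)<\infty$ and $Q_x(v)=+\infty$.

Since $\{Q_x<\infty\}$ is a linear subspace, there are no exceptional points in finite dimensions.

**Proposition 3.2.** *If $x$ is exceptional, there is $v\in X$ such that, for every $v^*\in\partial g(x)$,*

(a) $\langle v^*,v\rangle=g'(x;v)$;

(b) *the upper epilimit of $\Delta_t^{v^*}$ at $v$ is at most $1$;*

(c) $\limsup_{t\downarrow0}\Delta_t^{v^*}(v)=+\infty$.

*Consequently (2) fails for this $v$, and (3) fails for the map $F(s)=x+sv$, $s\in\mathbb R$, at $y=0$.*

*Proof.* Scale the vectors in Definition 3.1 so that $Q_x(v_n)\le1/2$. Then $g'(x;v_n)+g'(x;-v_n)=0$. By continuity the same is true of $v$, which gives (a) for both $v$ and $-v$. The quotients are nonnegative and satisfy

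$$\Delta_t^{v^*}(u)+\Delta_t^{v^*}(-u)=2S_x(tu)/t^2 .$$

This gives (b) for both signs and (c) for at least one. By (a), that sign does not depend on $v^*$, and we rename the corresponding vector $v$.

Suppose that all the $g''_{x,v^*}$ exist. By (b), the right side of (2) at $w=0$ is at most 1, and so is the right side of (3) at $h=1$, $h^*=g'(x;v)$. Choose $t_n\downarrow0$ with $\Delta_{t_n}^{v^*}(v)\to\infty$, and let $L$ be a Lipschitz constant of $g$ near $x$. Whenever $w_n\to0$ and $s_n\to1$, we have for large $n$

$$D_{t_n}^v(w_n)\ge\Delta_{t_n}^{v^*}(v)-L\|w_n\|,\qquad \Delta_{2t_n}^{v^*}(s_nv)\ge\Delta_{2t_n}^{v^*}(v/2)=\tfrac14\Delta_{t_n}^{v^*}(v).$$

The second order quotient of $g\circ F$ is $s\mapsto\Delta_t^{v^*}(sv)$. So each of the two left sides, if it exists, equals $+\infty$. □

In the other direction, the finiteness required in (H) can be discarded at smooth points.

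**Proposition 3.3.** *Suppose that $\partial g(x)=\{v^*\}$ and that $\Delta_t^{v^*}$ converges to $g''_x:X\to[0,+\infty]$ both in the sense of (1) and pointwise. Then (2) holds for all $v,w$, and (3) holds for all admissible $F$.*

*Proof.* The lower estimate for (2) follows from $D_t^v(w)=\Delta_t^{v^*}(v+\frac t2w)+\langle v^*,w\rangle$. For the upper one, let $t_n\downarrow0$ and $w_n\to w$, and take $v_n^*\in\partial g(x+t_nv+\frac12t_n^2w_n)$. These subgradients are bounded and converge weak-star to $v^*$. Hence

$$D_{t_n}^v(w_n)\le\Delta_{t_n}^{v^*}(v)+\langle v_n^*,w_n\rangle\longrightarrow g''_x(v)+\langle v^*,w\rangle.\tag{5}$$

Now let $h_n\rightharpoonup h$, and write $F(y+t_nh_n)=x+t_nv_n$ with $v_n=DF(y)h_n+\frac12t_nw_n$. Then $w_n-D^2F(y)h_nh_n\to0$ and $v_n\rightharpoonup v:=DF(y)h$. The second order quotient of $g\circ F$ at $h_n$ equals $\Delta_{t_n}^{v^*}(v_n)+\langle v^*,w_n\rangle$, which gives the lower estimate for (3). For $h_n\equiv h$ it equals $D_{t_n}^v(w_n)$, and (5) gives the upper estimate. □

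**Example 1.** Let $g(x)=\|x\|^p$ on $\ell_p(\ell_q)$, $1<p<2<q<\infty$, and let $e_{ij}$ be the $j$th unit vector of the $i$th copy of $\ell_q$. For $x=\sum2^{-i}e_{i1}$ and $v=\sum i^{-1}e_{i2}$,

$$S_x(tv)=2\sum_i\big[(2^{-iq}+t^qi^{-q})^{p/q}-2^{-ip}\big].$$

Each term is $O(t^q)$, so $Q_x$ vanishes on the partial sums of $v$. But the term with $i=\lceil2\log_2(1/t)\rceil$ is at least $(t/i)^p-t^{2p}$, so $Q_x(v)=+\infty$. Thus $x$ is exceptional. □

For an arbitrary $g$ no such computation is available, and we shall detect exceptional points by uniform boundedness.

**Lemma 3.4.** *Let $g$ be convex and Lipschitz on $X$. If $x$ is not exceptional, there is $K$ such that*

$$S_x(v)\le K\big(Q_x(v)+\|v\|^2\big)\qquad\text{for all }v\in X.$$

*Proof.* Otherwise there are $v_k$ with $S_x(v_k)>kt_k^2$, where $t_k^2=Q_x(v_k)+\|v_k\|^2\in(0,\infty)$. Define a bounded operator $T:\ell_1\to X$ by $Ta=\sum a_kv_k/t_k$. On the partial sums of this series $Q_x$ is at most $\|a\|_1^2$. As $x$ is not exceptional, $Q_x(Ta)<\infty$. Since $g$ is Lipschitz,

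$$\Phi(a)=\sup_{t>0}t^{-2}S_x(t\,Ta)$$

is finite on $\ell_1$. Being convex and lower semicontinuous, $\Phi$ is continuous, and by homogeneity it is bounded on the unit ball. Yet its value at the $k$th unit vector exceeds $k$, a contradiction. □

## 4. FAILURE OF THE CHAIN RULE

We can now state the main result.

**Theorem 4.1.** *Assume one of the following.*

(i) *$X$ is not superreflexive.*

(ii) *There are $p\in[1,2)$, $\theta\in(0,1]$ and a Banach space $Z$ without cotype 2 such that every finite dimensional subspace of $\ell_p(Z)$ admits a linear map $T$ into $X$ with $\theta\|w\|\le\|Tw\|\le\|w\|$.*

*Then every continuous convex MLUR function $g:\Omega\to\mathbb R$ has a dense set of exceptional points. At each of them (2) fails for some $v$, and (3) fails for some affine $F:\mathbb R\to X$.*

*If (ii) holds, $X$ is separable and $g$ is uniformly convex, then all points of $\Omega$ outside a Haar null set are exceptional.*

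Condition (ii) holds whenever $X$ contains an isomorphic copy of $\ell_p(\ell_q)$ with $p<2<q$. An example is $L^p(0,1;L^q(0,1))$.

The theorem is local. Given $x_0\in\Omega$, take $R>0$ so small that $g$ is $L$-Lipschitz on $B(x_0,4R)\subset\Omega$, and replace $g$ by

$$x\mapsto\inf\{g(z)/L+\|x-z\|:z\in B(x_0,4R)\}.$$

This function agrees with $g/L$ on the ball. *For the rest of the section we therefore assume that $g$ is convex and 1-Lipschitz on $X$, and that $\delta_y(r)>0$ for all $y\in B(x_0,3R)$ and $r>0$.* In the uniformly convex case, the lower bound is uniform in these $y$.

For $K>0$ and a countable set $V\subset X$, consider the Borel set

$$A(K,V)=\{x:\ S_x(v)>K(Q_x(v)+\|v\|^2)\text{ for some }v\in V\}.$$

By Lemma 3.4, a point which belongs to such sets with arbitrarily large $K$ is exceptional. These sets need not be open, so a nested ball argument is not available. We shall instead construct the point as a sum of independent random vectors. Each *random vector* below takes its values in a finite dimensional subspace.

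For case (i) we produce an approximate corner common to finitely many convex functions. The argument adapts the stabilization and averaging methods of James [13] and of Brunel and Sucheston [5].

**Lemma 4.2.** *Assume (i). Let $\varphi_1,\dots,\varphi_m$ be convex and 1-Lipschitz on $X$, and let $0<\varepsilon<1$ and $\eta>0$. There are $z,u\in X$ with $\frac12\le\|z\|\le2$ and $\|u\|\le4$ such that, for all $i$ and both signs,*

$$\varphi_i(z\pm\varepsilon u)\ge\varphi_i((1+\varepsilon)z)-\eta .$$

*Proof.* For a separated sequence $e$ of length at least 2 put

$$\mu_i(e)=\max_{k<l}\varphi_i\big((1+\varepsilon)(e_k-e_l)\big).$$

Let $\Gamma_n$ be the infimum of $\sum_i\mu_i(e)$ over the separated sequences of length $n$, which exist by Theorem 2.2. The sequence $(\Gamma_n)$ is bounded and nondecreasing; call its limit $\Gamma$. Put $\beta=\eta/4$, and fix integers $n\ge2$ and $M\ge4/\beta$ with $\Gamma_n>\Gamma-\beta$.

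There are arbitrarily long separated sequences with $\sum_i\mu_i<\Gamma+\beta$, and this inequality passes to subsequences. By Ramsey's theorem there is such a sequence $e$, of length $n(M+1)$, on which each of the $2m$ uniformly bounded functions

$$T_i^\pm(j,k,l)=\varphi_i\big(e_j-e_l\pm\varepsilon(e_j-2e_k+e_l)\big),\qquad j<k<l,$$

has oscillation at most $\beta$.

Cut $e$ into $n$ consecutive blocks of length $M+1$. Let $\bar e_a$ and $\bar e_a'$ be the averages of the first $M$ and the last $M$ terms of block $a$, so that $\|\bar e_a-\bar e'_a\|\le2/M$. The sequence $\bar e$ is separated, whence $\sum_i\mu_i(\bar e)>\Gamma-\beta$. By convexity, $\mu_i(\bar e)\le\mu_i(e)$ for every $i$. It follows that

$$\mu_i(\bar e)\ge\mu_i(e)-2\beta\qquad\text{for every }i.\tag{6}$$

Fix $a<b$. Average the argument of $\varphi_i$ in $T_i^+(j,k,k+1)$ over $j$ and $k$ among the first $M$ indices of blocks $a$ and $b$ respectively. Do the same with $T_i^-(j,j+1,k)$. The two averages are

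$$(1+\varepsilon)\bar e_a-2\varepsilon\bar e_b-(1-\varepsilon)\bar e_b',\qquad (1-\varepsilon)\bar e_a+2\varepsilon\bar e_a'-(1+\varepsilon)\bar e_b .$$

Both lie within $4/M\le\beta$ of $(1+\varepsilon)(\bar e_a-\bar e_b)$. Convexity now gives $\mu_i(\bar e)\le T_i^\pm(1,2,3)+2\beta$, and (6) yields $T_i^\pm(1,2,3)\ge\mu_i(e)-\eta$. Take $z=e_1-e_3$ and $u=e_1-2e_2+e_3$. □

**Proposition 4.3.** *Assume (i). Let $C\subset B(x_0,R)$ be nonempty and compact, and let $r,K>0$. There are $\rho>0$, a countable set $V$ and a random vector $\zeta$ with $\|\zeta\|\le r$ such that*

$$\mathbb P\{y+\zeta\in A(K,V)\}\ge\tfrac14\qquad\text{whenever }d(y,C)\le\rho.\tag{7}$$

*Proof.* Put $a=r/6$ and $c=\min_{y\in C}\delta_y(a/2)/(2a)>0$. Choose $\varepsilon\in(0,1)$ so small that, with $J=\frac12\log(1/\varepsilon)$,

$$256K\big(J^{-1}+a\sqrt\varepsilon\big)<c.\tag{8}$$

Let $\eta=\varepsilon c/10$ and $\rho=a\eta$, and take a finite $\rho$-net $\{y_i\}\subset C$. Apply Lemma 4.2 to all the functions $w\mapsto g(y_i\pm aw)/a$, obtaining $z$ and $u$. Set

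$$\zeta=\sigma a(z+su),\qquad V=\{a\lambda u:\lambda\in\mathbb Q\}.$$

Here $\sigma$ is a uniform random sign, and $s$ is independent of $\sigma$ with density $1/(Js)$ on $[\varepsilon,\sqrt\varepsilon]$. Clearly $\|\zeta\|\le r$.

Suppose $d(y,C)\le\rho$, and choose $y_i$ within $2\rho$ of $y$. Since $S_{y_i}(az)\ge2ac$, there is a sign $\sigma_0$ for which $\varphi(w)=g(y_i+\sigma_0aw)/a$ satisfies $\varphi(z)-\varphi(0)\ge c$. By convexity $\varphi((1+\varepsilon)z)\ge\varphi(z)+\varepsilon c$, and hence

$$\varphi(z\pm\varepsilon u)\ge\varphi(z)+\varepsilon c-\eta.$$

The function

$$\psi(s)=\big[g(y+\sigma_0a(z+su))-g(y+\sigma_0az)\big]/a$$

is convex and 4-Lipschitz, with $\psi(0)=0$ and $\psi(\pm\varepsilon)\ge\varepsilon c-5\eta=\varepsilon c/2$. Thus $\psi(s)\ge c|s|/2$ for $|s|\ge\varepsilon$. For $s\ge\varepsilon$ and $\lambda\ge2s$, using $\psi(3s)\ge3\psi(s)$, we obtain

$$\psi(s+\lambda)+\psi(s-\lambda)-2\psi(s)\ge\psi(3s)+\psi(-s)-2\psi(s)\ge\psi(s)+\psi(-s)\ge cs.\tag{9}$$

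On the other hand, $\psi''$ exists almost everywhere and $\int\psi''\le8$, so $\mathbb E[s\psi''(s)]\le8/J$. With probability at least $1/4$ we therefore have both $\sigma=\sigma_0$ and $s\psi''(s)\le16/J$. In that event take a rational $\lambda\in[2s,4s]$ and put $v=a\lambda u$. Then $S_{y+\zeta}(v)\ge acs$ by (9), while

$$Q_{y+\zeta}(v)=a\lambda^2\psi''(s)\le256\,as/J,\qquad\|v\|^2\le256\,a^2s\sqrt\varepsilon .$$

By (8), $y+\zeta\in A(K,V)$. □

In case (ii) the function may be uniformly smooth, and we need another mechanism. At an Alexandrov point, the mean of $Q_x$ over a centered random direction depends only on the covariance of that direction, whereas the mean of $S_x$ does not. We exploit this by comparing a sum of independent bounded vectors with a Gaussian vector of the same covariance. Such comparisons are familiar from the study of Rosenthal's inequality and the central limit theorem in Banach spaces [15, Chapter 10].

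**Proposition 4.4.** *Assume (ii), and let $r,K,c,\beta>0$. There are a finite set $V$ and a random vector $\zeta$ with $\|\zeta\|\le r$ such that*

$$\mathbb P\{y+\zeta\in A(K,V)\}\ge1-4\beta\qquad\text{whenever }\delta_y(\theta r/2)\ge c.$$

*Proof.* Put $a=r/2$. Since $2/p>1$, we can choose first $\varepsilon\in(0,1)$, then $\kappa\in(0,\beta]$, and then an integer $N$, so that

$$K\Big(4a^2(\varepsilon/\beta)^{2/p}+\frac{4\varepsilon a\kappa}\beta\Big)<\frac{\varepsilon c}4,\qquad \frac{4a\kappa}\beta\le\frac{\varepsilon c}4,\qquad \frac{1024\,a^2N^{1-2/p}}{(\varepsilon c)^2}\le\beta.\tag{10}$$

Take $z_j$ as in (4), and let $Z_0$ be their span. Let $G=\sum\gamma_jz_j$, and let $\xi$ take the values $\pm z_j/\|z_j\|$ with probability $\|z_j\|^2/2$ each. Then $\|\xi\|=1$, and every quadratic form $q$ on $Z_0$ satisfies

$$\mathbb Eq(\xi)=\sum_jq(z_j)=\mathbb Eq(G).\tag{11}$$

Let $T:\ell_p^N(Z_0)\to X$ be as in (ii), with range $X_0$, and let $T_i$ be its restriction to the $i$th summand. For $1\le i\le N$ take the following variables, all independent:

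- $\xi_i$ and $\xi_i'$, distributed as $aN^{-1/p}T_i\xi$;
- $G_i$, distributed as $aN^{-1/p}T_iG$;
- $b_i\in\{0,1\}$, with mean $\varepsilon$.

Define

$$\Xi=\sum_i\xi_i,\qquad W=\sum_iG_i,\qquad\zeta=\Xi+W,\qquad v=2\sum_ib_i\xi_i',$$

and let $V$ be the finite set of values of $v$. We have

$$\theta a\le\|\Xi\|\le a,\qquad\mathbb E\|W\|\le(\mathbb E\|W\|^p)^{1/p}\le a\kappa,\qquad\mathbb E\|v\|^p\le(2a)^p\varepsilon.\tag{12}$$

Fix $y$ with $\delta_y(\theta a)\ge c$.

*The second difference is large.* We apply Jensen's inequality twice: first to remove the centered vectors $\xi_i$ for which $b_i=1$, and then to average over the $b_i$. This gives

$$\begin{aligned}\mathbb Eg(y+\Xi+v)&\ge\mathbb Eg\Big(y+\sum(1-b_i)\xi_i+2\sum b_i\xi_i'\Big)=\mathbb Eg\Big(y+\sum(1+b_i)\xi_i\Big)\\&\ge\mathbb Eg(y+(1+\varepsilon)\Xi)\\&\ge\mathbb Eg(y+\Xi)+\varepsilon\big[\mathbb Eg(y+\Xi)-g(y)\big].\end{aligned}$$

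The last bracket equals $\frac12\mathbb ES_y(\Xi)\ge c/2$. Since $(\Xi,v)$ and $(\Xi,-v)$ have the same law, $\mathbb ES_{y+\Xi}(v)\ge\varepsilon c$.

Changing one triple $(\xi_i,\xi_i',b_i)$ changes $S_{y+\Xi}(v)$ by at most $16aN^{-1/p}$. By the orthogonality of martingale differences, its variance is at most $256a^2N^{1-2/p}$. Chebyshev's inequality and (10) give

$$\mathbb P\{S_{y+\Xi}(v)<\varepsilon c/2\}\le\beta.\tag{13}$$

*The second derivative is small.* The Gaussian vector $W$ is nondegenerate on $X_0$. Fix $y'\in X$. By Alexandrov's theorem, almost surely the restriction of $Q_{y'+W}$ to $X_0$ is a quadratic form, and the upper limit defining it is a limit. Let $W'$ be an independent copy of $W$. Since $W\pm tW'$ has the law of $\sqrt{1+t^2}\,W$,

$$\mathbb ES_{y'+W}(tW')=2\,\mathbb E\big[g(y'+\sqrt{1+t^2}\,W)-g(y'+W)\big]\le t^2\,\mathbb E\|W\|.$$

Fatou's lemma yields $\mathbb EQ_{y'+W}(W')\le a\kappa$. By (11) and independence, $\mathbb Eq(v)=4\varepsilon\,\mathbb Eq(W')$ for every quadratic form $q$ on $X_0$. As $\Xi$, $W$ and $v$ are independent, we may condition on $\Xi$ and take $y'=y+\Xi$ to obtain

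$$\mathbb EQ_{y+\zeta}(v)\le4\varepsilon a\kappa.\tag{14}$$

*Conclusion.* By (12)–(14) and Markov's inequality, with probability at least $1-4\beta$ we have simultaneously

$$S_{y+\Xi}(v)\ge\frac{\varepsilon c}2,\qquad\|W\|\le\frac{a\kappa}\beta,\qquad\|v\|^2\le4a^2\Big(\frac\varepsilon\beta\Big)^{2/p},\qquad Q_{y+\zeta}(v)\le\frac{4\varepsilon a\kappa}\beta .$$

On this event $S_{y+\zeta}(v)\ge\varepsilon c/2-4\|W\|\ge\varepsilon c/4$, so (10) shows that $y+\zeta\in A(K,V)$. Also $\|\zeta\|\le r$ on this event. We may therefore redefine $\zeta$ to be $0$ wherever $\|\zeta\|>r$. □

*Proof of Theorem 4.1.* The conclusion of Proposition 4.3 also holds under (ii): apply Proposition 4.4 with $c=\frac12\min_{y\in C}\delta_y(\theta r/2)$ and $\beta=1/8$, and take $\rho=c/4$.

In either case, start with $C_0=\{x_0\}$ and $r_1=R/2$. Given $C_{k-1}$ and $r_k$, obtain $\rho_k,V_k,\zeta_k$ satisfying (7) with $K=k$, and put

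$$C_k=C_{k-1}+\operatorname{supp}\zeta_k,\qquad r_{k+1}=\tfrac12\min(r_k,\rho_k).$$

The sets $C_k$ are compact and contained in $B(x_0,R)$, and $\sum_{j>k}r_j\le\rho_k$. Take the $\zeta_k$ independent, and let

$$x=x_0+\sum_k\zeta_k\in B(x_0,R).$$

For each $k$, the vector $x-\zeta_k$ is independent of $\zeta_k$ and lies within $\rho_k$ of $C_{k-1}$. By (7) and Fubini's theorem, $\mathbb P\{x\in A(k,V_k)\}\ge1/4$. Hence, with probability at least $1/4$, the point $x$ belongs to infinitely many of the sets $A(k,V_k)$, and is then exceptional by Lemma 3.4. Since $x_0$ is arbitrary and $R$ is arbitrarily small, exceptional points are dense. Proposition 3.2 gives the failure of (2) and (3).

For the last assertion, apply Proposition 4.4 with

$$r=2^{-k}R,\qquad K=k,\qquad\beta=2^{-k},\qquad c=\inf_{y\in B(x_0,3R)}\delta_y(\theta r/2)>0,$$

obtaining sets $V_k$ and independent vectors $\zeta_k$. Let $E$ be the Borel set of points of $B(x_0,R)$ which belong to only finitely many $A(k,V_k)$. We claim that $\mathbb P\{x_1+\sum\zeta_k\in E\}=0$ for every $x_1\in X$.

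This is obvious if $\|x_1-x_0\|>2R$. Otherwise $x_1+\sum_{j\ne k}\zeta_j\in B(x_0,3R)$, so conditioning as above gives

$$\mathbb P\Big\{x_1+\sum_j\zeta_j\notin A(k,V_k)\Big\}\le4\cdot2^{-k},$$

and the Borel–Cantelli lemma proves the claim. Thus $E$ is Haar null, and it contains all the nonexceptional points of $B(x_0,R)$. Countably many such balls cover $\Omega$. □

**Remark.** MLUR cannot be replaced by strict convexity. On any separable space, if $(e_k^*)$ is a bounded sequence in $X^*$ which separates points, then $\sum2^{-k}\langle e_k^*,x\rangle^2$ is strictly convex and of class $C^\infty$. Nor can it be replaced in general by coercivity, since the supremum norm of $c_0$ has no exceptional points. We do not know whether coercivity suffices when $X$ is reflexive.

## 5. MIXED-NORM SPACES

We finally show that Theorem 4.1 is sharp on a natural scale of spaces, and that the failure it describes is not due to a lack of pseudo-derivatives.

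**Theorem 5.1.** *Let $X=\ell_{p_1}(\ell_{p_2}(\cdots\ell_{p_m}))$ with $1<p_i<\infty$. The function $g_0=\|\cdot\|^2$ is MLUR, and it is Gâteaux differentiable and twice pseudo-differentiable at every point. Moreover, the following are equivalent:*

(a) *there are no indices $i<j$ with $p_i<2<p_j$;*

(b) *$g_0$ satisfies (2) and (3) at every point, for all $v,w$ and all admissible $F$;*

(c) *on some nonempty open convex subset of $X$ there is a continuous convex MLUR function which, at each point, satisfies either (2) for all $v,w$, or (3) for all affine $F:\mathbb R\to X$.*

The proof is an induction on $m$, based on the following properties of a norm $\nu$.

**(P1)** At every unit vector $x$, the norm has a Gâteaux derivative $\nu'(x)$ and a second order pseudo-derivative $\nu''_x$.

**(P2)** Property (P1) holds, the quotients also converge pointwise to $\nu''_x$, and there is $C$ such that, for all unit $x$ and all $v$,

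$$\mathcal R_\nu(x;v)\le C\big(\nu''_x(v)+\nu(v)^2\big).$$

**(P3)** Property (P2) holds, and there is $C$ such that, for all unit $x$ and all $v$,

$$\nu(v)^2\le C\big(\nu''_x(v)+\langle\nu'(x),v\rangle^2\big).$$

Here $\mathcal R_f(x;v)=f(x+v)-f(x)-\langle f'(x),v\rangle$. Since $\mathcal R_\nu(x;v)\le2\nu(v)$, the inequality in (P2) need only be checked for $\nu(v)\le1$. The real line has (P3).

**Lemma 5.2.** *Let $\nu$ be Gâteaux differentiable at a unit vector $x$, and let $p>1$. The second order quotients of $\nu$ at $x$ $M$-converge, or converge pointwise, if and only if those of $\nu^p$ do. In either case the limits are related by*

$$(\nu^p)''_x(v)=p\,\nu''_x(v)+p(p-1)\langle\nu'(x),v\rangle^2.\tag{15}$$

*Proof.* Let $t_n\downarrow0$ and $v_n\rightharpoonup v$, and let $\alpha_n$ and $\beta_n$ be the corresponding quotients of $\nu$ and $\nu^p$. The numbers

$$q_n=\frac{\nu(x+t_nv_n)-1}{t_n}=\langle\nu'(x),v_n\rangle+\tfrac12t_n\alpha_n$$

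are bounded, and Taylor's formula gives $\beta_n=p\alpha_n+p(p-1)q_n^2+o(1)$. Thus $\alpha_n$ and $\beta_n$ are bounded along the same subsequences, and along those $q_n\to\langle\nu'(x),v\rangle$. All the assertions follow. □

By homogeneity, the lemma describes $\nu^p$ at every nonzero point. At the origin its quotients are $2t^{p-2}\nu(v)^p$. They converge, both pointwise and in the sense of (1), to the indicator function of $\{0\}$ if $p<2$, to $2\nu^2$ if $p=2$, and to $0$ if $p>2$.

**Proposition 5.3.** *Let $1<p<\infty$.*

(a) *An $\ell_p$-sum of a sequence of spaces with (P1) has (P1).*

(b) *If $p\ge2$ and $Z$ has (P2), then $\ell_p(Z)$ has (P2).*

(c) *If $p\le2$ and $Z$ has (P3), then $\ell_p(Z)$ has (P3).*

*Proof.* (a) Write $f(x)=\|x\|^p=\sum h_i(x_i)$, where $h_i$ is the $p$th power of the $i$th norm. As $t\downarrow0$, the nonnegative series for $[f(x+tv)+f(x-tv)-2f(x)]/t$ decreases termwise to zero. So $f$ is Gâteaux differentiable.

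The second order quotient of $f$ is the sum of the nonnegative quotients of the $h_i$. Since weak convergence passes to coordinates, Fatou's lemma gives the first condition in (1) for

$$H(v)=\sum_i(h_i)''_{x_i}(v_i).$$

The upper epilimit is at most $H(v)$ when $v$ has finite support. By truncation and lower semicontinuity, this holds for every $v$. Thus $f''_x=H$, and Lemma 5.2 gives (P1).

For (b) and (c), let $\nu$ be the norm of $Z$ and let $h=\nu^p$. The symbol $\lesssim$ denotes an inequality up to a constant depending only on $p$ and $Z$. If $\nu(z)=1$ and $s=\nu(z+w)$, then

$$\mathcal R_h(z;w)=p\,\mathcal R_\nu(z;w)+\big[s^p-1-p(s-1)\big].\tag{16}$$

The bracket is nonnegative, and it is $\lesssim\nu(w)^2$ when $\nu(w)\le1$. For these $w$, (P2) and (15) give $\mathcal R_h(z;w)\lesssim h''_z(w)+\nu(w)^2$. For $\nu(w)\ge1$ we have simply $\mathcal R_h(z;w)\lesssim\nu(w)^p$. By homogeneity we obtain, in case (b),

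$$\mathcal R_h(z;w)\lesssim h''_z(w)+\nu(z)^{p-2}\nu(w)^2+\nu(w)^p.\tag{17}$$

In case (c), we use also (P3) and the inequality $\nu(w)^p\le\nu(w)^2$ for $\nu(w)\ge1$, and obtain

$$\nu(z)^{p-2}\nu(w)^2\lesssim h''_z(w),\qquad\mathcal R_h(z;w)\lesssim h''_z(w).\tag{18}$$

Both bounds for $\mathcal R_h$ remain true at $z=0$, as does the first inequality of (18) when $p=2$.

Let $x$ be a unit vector of $\ell_p(Z)$. If $H(v)=\infty$, the quotients of $f$ at $v$ tend to $+\infty$ by (a). Suppose $H(v)<\infty$. Apply (17) or (18) with $z=x_i$ and $w=tv_i$, and divide by $t^2$. This bounds the $i$th quotient, uniformly for $t\le1$, by a summable sequence. In case (b) we use here Hölder's inequality

$$\sum_i\nu(x_i)^{p-2}\nu(v_i)^2\le\|v\|^2 .$$

Dominated convergence shows that the quotients of $f$ converge pointwise to $H$. The same bounds give $\mathcal R_f(x;v)\lesssim H(v)+\|v\|^2$ for $\|v\|\le1$. Lemma 5.2 and (16), applied now to the norm of $\ell_p(Z)$, yield (P2).

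It remains to check (P3) in case (c). By (15) it suffices to prove $\|v\|^2\lesssim H(v)$. For $p=2$ this follows by summing (18). For $p<2$ and $H(v)<\infty$, we have $v_i=0$ whenever $x_i=0$, and Hölder's inequality and (18) give

$$\|v\|^2\le\sum_{x_i\ne0}\nu(x_i)^{p-2}\nu(v_i)^2\lesssim H(v).\qquad\square$$

*Proof of Theorem 5.1.* The norm of $X$ is uniformly convex [8], so $g_0$ is MLUR. The differentiability assertions follow from Proposition 5.3(a), Lemma 5.2 and the observations after that lemma.

Assume (a). There is $k\in\{0,\dots,m\}$ such that $p_i\ge2$ for $i\le k$ and $p_i\le2$ for $i>k$. Starting from $\mathbb R$ and working outward, apply Proposition 5.3(c) for $i=m,\dots,k+1$, and then Proposition 5.3(b) for $i=k,\dots,1$. Thus $X$ has (P2). By Lemma 5.2 and the observations after it, $g_0$ satisfies the hypothesis of Proposition 3.3 at every point, which proves (b).

Clearly (b) implies (c). Finally, if $p_i<2<p_j$ for some $i<j$, then $X$ contains $\ell_{p_i}(\ell_{p_j})$ isometrically, and Theorem 4.1 excludes (c). □

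**Example 2.** Let $X$ be the $\ell_2$-sum of the spaces $\ell_{1+1/i}$, $i\ge1$. It is reflexive, but it contains the spaces $\ell_1^n$ uniformly and so is not superreflexive. Its norm is locally uniformly rotund [17], and by Proposition 5.3(a) its squared norm is twice pseudo-differentiable everywhere. By Theorem 4.1, formulas (2) and (3) nevertheless fail on a dense set, for this function and for every other continuous convex MLUR function on $X$. □

**Remark.** In reflexive spaces, twice pseudo-differentiability of convex functions is preserved by conjugation [10]. The existence of an MLUR function obeying the chain rule does not pass to the dual space: by Theorem 5.1 there is one on $\ell_3(\ell_{3/2})$ and none on its dual $\ell_{3/2}(\ell_3)$. We have not characterized the Banach spaces with this property in general.
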